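# A Short Proof of Sparsistency for VANISH

Claude

*Autonomous unpublished manuscript*

**Abstract**

The VANISH method of Radchenko and James fits high dimensional non-linear models with interactions. Their main theorem states that it selects the correct terms with probability tending to one. The original proof builds a primal-dual witness for each member of a family of modified criteria, and defers its main estimates to earlier work on additive models. We give a short, self-contained proof that works directly with the residual of the fitting algorithm. One bound on this residual keeps the noise terms out of the model and forces the true terms in. The growth conditions on the dimension, sparsity, signal size and tuning parameters are unchanged. The printed design condition differs in two places from the condition that the original proof uses. We prove the theorem under the latter, and show by example that it is false without either correction.

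*Some key words:* Coordinate descent; Heredity; Interactions; Irrepresentable condition; Sparsistency

## 1 Introduction

A basic question about any penalized regression method is whether it finds the right variables. For the Lasso (Tibshirani, 1996) answers were given by Tropp (2006), Zhao and Yu (2006) and Wainwright (2009), among others. Ravikumar *et al.* (2009) carried this theory over to additive models. Radchenko and James (2010), whom we abbreviate as RJ, treat the interaction model

$$Y_i=\sum_{j=1}^p f_j^*(X_{ij})+\sum_{j<k}f_{jk}^*(X_{ij},X_{ik})+\epsilon_i,\qquad i=1,\dots,n. \tag{1}$$

Their Theorem 2 gives conditions under which the VANISH estimator is *sparsistent*, meaning that it selects exactly the true terms with probability tending to one. Later work on hierarchical penalties includes Zhao and Leng (2016), who derive convergence rates, and She *et al.* (2018), who also consider support recovery. However, both papers concern global minimizers in linear models, under different conditions. We know of no proof of RJ's theorem other than the original.

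The VANISH penalty is not separable, so the estimator, which is defined by pathwise coordinate descent, need not minimize its own criterion. RJ therefore introduce a modified criterion for every hereditary submodel. For each one they construct a restricted minimizer and a subgradient, and check strict dual feasibility to obtain uniqueness. The required estimates, which include Gaussian comparison bounds, are adapted from Ravikumar *et al.* (2009), largely by reference.

Our approach never identifies the estimator as the minimizer of anything. When the algorithm has no reason to move any true term, the residual has a small projection on the true model space. This one fact puts every noise term below its threshold for entry, and puts the coefficients close to their true values. No modified criteria, witnesses or uniqueness arguments are needed, and the probability theory reduces to Markov's inequality and a union bound.

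The ingredients have a history. Splitting the residual along the true model space, and ruling out the first false selection, is the standard analysis of orthogonal matching pursuit; see Tropp (2004), Zhang (2009) and, for groups, Lozano *et al.* (2009). Donoho and Tsaig (2008) argue similarly along the Lasso path. The same splitting underlies the dual feasibility calculation of Wainwright (2009). The entry thresholds are RJ's, and our residual bound is the counterpart of their subgradient bound. Our contribution is to show that these ingredients suffice when applied to the algorithm itself.

Section 2 reviews the method, Section 3 states the results, and Section 4 gives a brief discussion. The complete proof of the theorem occupies Appendices A and B. Appendices C and D only concern the formulation of its hypotheses.

## 2 Methodology

### 2.1 Model and Optimization Criterion

As in Shah (2016), we index a term by the set $a\subseteq\{1,\dots,p\}$ of its predictors, so that $|a|$ is one or two. Let $\mathcal K$ be the set of true terms, and call the others *noise terms*. The set $\mathcal K$ consists of $s_m\ge1$ main effects, indexed by $\mathcal K_m$, and $s_{in}$ interactions. Put $s=s_m+s_{in}$.

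We keep RJ's standing assumptions. The design is fixed, with $X_{ij}\in[0,1]$, and the errors are independent $N(0,\sigma^2)$. The true model satisfies heredity: $a\subseteq\mathcal K_m$ for every $a\in\mathcal K$. Given a uniformly bounded orthonormal basis $\psi_0\equiv1,\psi_1,\dots$ of $L_2[0,1]$, the true main effects are series in the $\psi_l(x)$ and the true interactions are series in the $\psi_{l_1}(x)\psi_{l_2}(y)$, with all indices positive. These functions are centered over the sample, which leaves them uniformly bounded. For a constant $C$, the coefficients of each main effect and each interaction satisfy

$$\sum_l(\beta^*_{l})^2l^4\le C^2,\qquad \sup_{l_2}\sum_{l_1}(\beta^*_{l_1l_2})^2l_1^4\le C^2,\qquad \sup_{l_1}\sum_{l_2}(\beta^*_{l_1l_2})^2l_2^4\le C^2. \tag{2}$$

The fit retains the indices up to $d$, where $d\to\infty$. Let $\Theta_a$ be the $n\times d^{|a|}$ matrix of retained basis functions for term $a$, which has full column rank. Let $S_a$ be the projection onto its column space, and let $\boldsymbol\beta_a^*$ hold the corresponding true coefficients. A subscript $\mathcal K$ denotes concatenation over the true terms. With $\Sigma_{\mathcal K}=\Theta_{\mathcal K}^T\Theta_{\mathcal K}$, the eigenvalues of $\Sigma_{\mathcal K}/n$ are assumed to be bounded above and away from zero. Unmarked norms are Euclidean for vectors and spectral for matrices.

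A fit $\boldsymbol\beta$ has components $\mathbf f_a=\Theta_a\boldsymbol\beta_a$, residual $\mathbf r=\mathbf Y-\sum_a\mathbf f_a$, and active set $\{a:\mathbf f_a\neq0\}$. The VANISH criterion at *level* $t$ is

$$Q_t=\tfrac12\|\mathbf r\|^2+tP,\qquad P=\lambda_1\sum_{j=1}^p\Big(\sum_{a\ni j}\|\mathbf f_a\|^2\Big)^{1/2}+\lambda_2\sum_{|a|=2}\|\mathbf f_a\|. \tag{3}$$

Centering $\mathbf Y$ would only change $Q_t$ by a constant.

### 2.2 Fitting the Path

The algorithm repeatedly minimizes $Q_t$ over one term while holding the others fixed. We say that a term is *at rest* if this update would leave it unchanged. We need two elementary facts about the updates.

First, by the triangle inequality, adding $\mathbf h$ to $\mathbf f_a$ changes $P$ by at most $w_a\|\mathbf h\|$, where

$$w_a=\lambda_1|a|+\lambda_2(|a|-1).$$

With $\mathbf h=uS_a\mathbf r$ and $u>0$, the change in $Q_t$ is therefore at most $u\|S_a\mathbf r\|\,(tw_a-\|S_a\mathbf r\|)+O(u^2)$. Letting $u\downarrow0$ shows that

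$$\|S_a\mathbf r\|\le tw_a\quad\text{whenever } a \text{ is at rest.} \tag{4}$$

Second, suppose that $a$ is inactive and that $\nu$ of its predictors occur in no active term. Setting $\mathbf f_a=\mathbf h$ raises $P$ by $[\lambda_1\nu+\lambda_2(|a|-1)]\,\|\mathbf h\|+O(\|\mathbf h\|^2)$. By convexity, the update of $a$ is nonzero exactly when $\|S_a\mathbf r\|$ exceeds the *threshold* $t[\lambda_1\nu+\lambda_2(|a|-1)]$. If the active set lies in $\mathcal K$, heredity shows that the threshold is at least $t\tau_a$, where

$$\tau_a=\lambda_1|a\setminus\mathcal K_m|+\lambda_2(|a|-1). \tag{5}$$

The path starts from the empty model at a large $t$, and lowers $t$ to one along a fine grid using warm starts. The estimator is the converged fit at $t=1$, where all terms are at rest. In their Appendix A, RJ assume that the active set changes at most once between grid points, counting an interaction and the main effects it brings in as one change. We use the following precise form of this assumption.

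> **One change at a time.** Each enlargement of the active set consists of one term, together with its main effects if it is an interaction. It occurs at a level $t\ge1$, from a fit at which this term has reached its threshold and the other terms are at rest.

In other words, only the entering term calls for a change. This describes a continuously traced path, on which a term enters as it meets its threshold. It also describes RJ's accelerated algorithm on any grid where, after convergence on the old active set, at most one term is found above its threshold. Terms may leave the model freely. Section 3.3 treats a second reading of the assumption.

## 3 Theory

### 3.1 Sparsistency

Let $b=\min_{a\in\mathcal K}\|\boldsymbol\beta_a^*\|_\infty$. Write $C_{\mathcal K}$ for the largest eigenvalue among the matrices $\Theta_a^T\Theta_a$ with $a\in\mathcal K$, and $c_a$ for the smallest eigenvalue of $\Theta_a^T\Theta_a$. Finally, let

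$$W^2=\sum_{a\in\mathcal K}w_a^2=s_m\lambda_1^2+s_{in}(2\lambda_1+\lambda_2)^2.$$

**Theorem 1** *Suppose that, for a fixed $\delta\in(0,1)$,*

$$\frac1{1-\delta}\sqrt{\frac{C_{\mathcal K}}{c_a}}\;\big\|\Theta_a^T\Theta_{\mathcal K}\Sigma_{\mathcal K}^{-1}\big\|\le\frac{\tau_a}{W}\qquad\text{for all } a\notin\mathcal K, \tag{6}$$

*and that*

$$\frac{\sqrt{\log(sd)}}{b\sqrt n}+\frac{s\sqrt s}{b\sqrt d}+\frac{(\lambda_1\vee\lambda_2)\sqrt s}{b\sqrt n}+\frac{s\sqrt n}{(\lambda_1\wedge\lambda_2)\sqrt d}+\frac{d^2\log(dp)}{\lambda_1^2}+\frac{d^2\log(ds_m)}{\lambda_2^2}\to0. \tag{7}$$

*Then, with probability tending to one, the VANISH estimator has active set $\mathcal K$.*

Condition (7) is RJ's (16). All of $p,s,d,b,\lambda_1$ and $\lambda_2$ may depend on $n$.

### 3.2 The Design Condition

For a main effect $j$ and an interaction $jk$, the right hand side of (6) equals, respectively,

$$\frac{1}{[s_m+s_{in}(2+\lambda_2/\lambda_1)^2]^{1/2}}\qquad\text{and}\qquad\frac{1_{\{j\notin\mathcal K_m\}}+1_{\{k\notin\mathcal K_m\}}+\lambda_2/\lambda_1}{[s_m+s_{in}(2+\lambda_2/\lambda_1)^2]^{1/2}}.$$

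Thus (6) is RJ's pair of conditions (14) and (15), with two corrections.

1. Their (14) omits the square on $2+\lambda_2/\lambda_1$. The square is present in the subgradient bound from which they derive (14).
2. They write $c_{\mathcal K}=\min_{a\in\mathcal K}c_a$ in place of $c_a$. Their proof uses $c_{\mathcal K}$ as a lower eigenvalue bound for the noise terms as well. Whenever it is such a bound, their conditions, with the square, imply (6).

No proof can avoid these corrections.

**Proposition 1** *There are two sequences of models, each satisfying the assumptions of Section 2.1 and (7), in which VANISH selects $\mathcal K$ with probability tending to zero, whatever path it follows. The first satisfies RJ's (14) and (15) as printed, and has $c_a=c_{\mathcal K}$ for all $a$. The second satisfies their conditions with the square restored.*

### 3.3 The Path Assumption

One can also read RJ's assumption as simply counting the changes made by the coordinate updates, with no requirement that the other terms be at rest at the moment of entry. On a fine grid the conclusion is the same.

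**Proposition 2** *Let the updates be run to convergence, in any order, on a grid $t_0>\dots>t_N=1$, where the empty model is at rest at $t_0$. Suppose that the iterations make at most one change to the active set, in RJ's sense, between consecutive grid points. Suppose also that the mesh $\eta=\max_i(1-t_{i+1}/t_i)$ satisfies $\eta W=o(\lambda_1\wedge\lambda_2)$. Then (6) and (7) imply sparsistency.*

When $s$ is bounded and $\lambda_1\asymp\lambda_2$, the mesh condition is just $\eta\to0$. Neither result covers a coarse grid on which several terms cross their thresholds in one step, which is the situation we take the assumption to exclude.

The estimates themselves do not depend on the reading. RJ reduce their theorem to three inequalities, their (19)–(21), for the restricted minimizers of their modified criteria. Each modified penalty also has the Lipschitz property that led to (4), so Lemma 1 below applies to those minimizers and gives all three inequalities.

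## 4 Discussion

The proof uses the penalty only through two numbers for each term. These are an upper bound $w_a$ on the cost of moving a true term, and a lower bound $\tau_a$ on the cost of introducing a noise term into a submodel of the truth. This is why the overlap between the groups in (3) causes no difficulty. Because we work with Euclidean norms throughout, the first two terms of (7) are never used.

When $\lambda_1=\lambda_2$, restoring the square changes the factor $(1+2\gamma)^{-1/2}$ in RJ's Corollary 1 to $(1+8\gamma)^{-1/2}$, where $\gamma=s_{in}/s$. Their conclusions about the advantage of VANISH as $\gamma\to0$ are unaffected.

## A Proof of Theorem 1

Let $\Pi=\Theta_{\mathcal K}\Sigma_{\mathcal K}^{-1}\Theta_{\mathcal K}^T$ be the projection onto the true model space, and let $\mathbf e=\mathbf Y-\Theta_{\mathcal K}\boldsymbol\beta^*_{\mathcal K}$. Appendix B shows that, with probability tending to one,

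$$\|\Pi\mathbf e\|\le W\qquad\text{and}\qquad\|S_a(I-\Pi)\mathbf e\|\le\delta\tau_a/2\quad\text{for all }a\notin\mathcal K. \tag{8}$$

We work on this event, so the rest of the argument is deterministic.

**Lemma 1** *Let $t\ge1$. Consider any fit whose active set lies in $\mathcal K$ and which satisfies $\|S_a\mathbf r\|\le tw_a$ for all $a\in\mathcal K$. Then*

$$\|S_a\mathbf r\|\le(1-\delta/2)\,t\tau_a\qquad\text{for all }a\notin\mathcal K. \tag{9}$$

*If $t=1$ then also, uniformly over such fits,*

$$\|\boldsymbol\beta_{\mathcal K}-\boldsymbol\beta^*_{\mathcal K}\|=O(W/\sqrt n)=o(b). \tag{10}$$

*Proof.* For $a\in\mathcal K$ we have $\|\Theta_a^T\mathbf r\|^2\le C_{\mathcal K}\|S_a\mathbf r\|^2$. Summing over these terms gives

$$\|\Theta_{\mathcal K}^T\mathbf r\|\le t\sqrt{C_{\mathcal K}}\,W. \tag{11}$$

Because $\mathbf e-\mathbf r=\Theta_{\mathcal K}(\boldsymbol\beta_{\mathcal K}-\boldsymbol\beta^*_{\mathcal K})$, we also have

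$$\mathbf r=\Theta_{\mathcal K}\Sigma_{\mathcal K}^{-1}\Theta_{\mathcal K}^T\mathbf r+(I-\Pi)\mathbf e,\qquad \boldsymbol\beta_{\mathcal K}-\boldsymbol\beta^*_{\mathcal K}=\Sigma_{\mathcal K}^{-1}\Theta_{\mathcal K}^T(\Pi\mathbf e-\mathbf r).$$

For $a\notin\mathcal K$, apply $S_a$ to the first identity and use $\|S_a\mathbf v\|\le c_a^{-1/2}\|\Theta_a^T\mathbf v\|$. By (11), (8) and (6),

$$\|S_a\mathbf r\|\le c_a^{-1/2}\big\|\Theta_a^T\Theta_{\mathcal K}\Sigma_{\mathcal K}^{-1}\big\|\,t\sqrt{C_{\mathcal K}}\,W+\delta\tau_a/2\le(1-\delta)t\tau_a+\delta\tau_a/2.$$

This gives (9), since $t\ge1$. For $t=1$, the second identity, together with (8), (11) and $\sqrt{C_{\mathcal K}}\le\|\Theta_{\mathcal K}\|$, gives

$$\|\boldsymbol\beta_{\mathcal K}-\boldsymbol\beta^*_{\mathcal K}\|\le2\|\Sigma_{\mathcal K}^{-1}\|\,\|\Theta_{\mathcal K}\|\,W=O(W/\sqrt n).$$

As $W\le3\sqrt s(\lambda_1\vee\lambda_2)$, this is $o(b)$ by the third term of (7). ∎

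Now suppose that a noise term enters the path, and consider the first enlargement that includes one. The term that triggers it is a noise term, because a true interaction brings in only true main effects. Just before this entry the active set lies in $\mathcal K$ and all true terms are at rest. By (4), Lemma 1 applies, and (9) puts the entering term strictly below its threshold, which is at least $t\tau_a$. This is a contradiction.

Hence the final active set lies in $\mathcal K$. All terms are at rest in the final fit, so (10) holds. Omitting a true term would make the left side of (10) at least $b$. For large $n$ the active set therefore equals $\mathcal K$. ∎

## B Condition (8)

Write $\mathbf e=\boldsymbol\epsilon+\mathbf V$, where $\mathbf V$ is the error from truncating the basis. By the Cauchy–Schwarz inequality, $\sum_l u_l^2l^4\le C^2$ implies $\sum_{l\ge q}|u_l|\le2Cq^{-3/2}$. By (2), the omitted coefficients of a main effect thus have absolute sum $O(d^{-3/2})$. For an interaction, the omitted coefficients with $l_1\ge l_2$ have absolute sum at most

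$$2C\sum_{l_2\ge1}(d\vee l_2)^{-3/2}\le6Cd^{-1/2},$$

and the same bound holds for $l_2\ge l_1$. The basis is uniformly bounded, so the fourth term of (7) gives

$$\|\mathbf V\|=O\big(s\sqrt{n/d}\big)=o(\lambda_1\wedge\lambda_2).$$

Both $W$ and the $\tau_a$ with $a\notin\mathcal K$ are at least $\lambda_1\wedge\lambda_2$. It therefore suffices to prove (8) for $\boldsymbol\epsilon$ in place of $\mathbf e$, with the bounds halved.

The first bound follows from Markov's inequality, because $E\|\Pi\boldsymbol\epsilon\|^2\le\sigma^2sd^2=o(s\lambda_1^2)$ and $s\lambda_1^2\le W^2$.

For the second, the matrix $S_a(I-\Pi)$ has at most $d^2$ nonzero singular values $\rho_i$, each at most one. Hence

$$E\exp\Big(\frac{\|S_a(I-\Pi)\boldsymbol\epsilon\|^2}{4\sigma^2}\Big)=\prod_i(1-\rho_i^2/2)^{-1/2}\le2^{d^2/2}.$$

There are at most $p^2$ noise terms. All have $\tau_a\ge\lambda_1$, except possibly the at most $s_m^2$ interactions inside $\mathcal K_m$, for which $\tau_a=\lambda_2$. By Markov's inequality and a union bound, the probability that $\|S_a(I-\Pi)\boldsymbol\epsilon\|>\delta\tau_a/4$ for some $a\notin\mathcal K$ is at most

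$$2^{d^2/2}\Big(p^2e^{-\delta^2\lambda_1^2/(64\sigma^2)}+s_m^2e^{-\delta^2\lambda_2^2/(64\sigma^2)}\Big).$$

This tends to zero by the last two terms of (7). ∎

## C Proof of Proposition 1

We use the Walsh basis, whose elements take the values $\pm1$. Let $d+1$ run through the powers of two, and let $G$ be the set of midpoints of the $d+1$ equal subintervals of $[0,1]$. Then $\psi_0,\dots,\psi_d$ are orthonormal under the uniform distribution on $G$. Take any $p\ge3$, fixed or growing, and put $z(x)=\psi_1(x_1)\psi_1(x_2)$. Observe each $x\in G^p$ exactly

$$10\,\{1+\psi_1(x_3)[\mu+\kappa z(x)]\}$$

times, where $(\mu,\kappa)=(0,\,0.4)$ in the first model and $(0.5,\,0.3)$ in the second. These counts are positive integers, and $n=10(d+1)^p$. Let the regression function be $\psi_1(x_1)+\psi_1(x_2)+10z(x)$, so that $\mathcal K=\{1,2,12\}$ and $b=1$. Condition (7) holds with $\lambda_1=\lambda_2=\lambda=\sqrt n\,d^{-1/4}$.

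We first check the design conditions. The pair $(x_1,x_2)$ is uniform on $G^2$, so $\Sigma_{\mathcal K}=nI$ and $C_{\mathcal K}=c_{\mathcal K}=n$. On centered vectors, $\Pi$ is conditional averaging given $(x_1,x_2)$. The conditional average of $\psi_l(x_3)$ is $\mu+\kappa z$ for $l=1$ and zero for $2\le l\le d$. Thus the only nonzero column of $\Pi\Theta_3$ is $\kappa\mathbf z$. For $j=1,2$, the nonzero columns of $\Pi\Theta_{j3}$ are the mutually orthogonal vectors $\psi_l(x_j)(\mu+\kappa z)$. It follows that

$$\big\|\Theta_a^T\Theta_{\mathcal K}\Sigma_{\mathcal K}^{-1}\big\|=\frac{\|\Pi\Theta_a\|}{\sqrt n}=\begin{cases}\kappa,&a=3,\\ \sqrt{\mu^2+\kappa^2},&a=13\text{ or }23,\\ 0,&\text{all other noise terms.}\end{cases}$$

For small enough $\delta$, RJ's (15) holds if $\mu^2+\kappa^2<4/11$, which is true in both models. Their printed (14) holds if $\kappa^2<1/5$, which is true in the first model. There every pair of predictors is uniform on $G^2$, so $c_a=n$ for all $a$. With the square restored, (14) holds if $\kappa^2<1/11$, which is true in the second model.

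Now suppose that a fit with active set $\mathcal K$ has all terms at rest at $t=1$. The proofs of (8) and (10) do not use (6). Hence $\|\boldsymbol\beta_{\mathcal K}-\boldsymbol\beta_{\mathcal K}^*\|=O(d^{-1/4})$ on an event of probability tending to one. Differentiating (3) with respect to $\mathbf f_{12}$ gives

$$S_{12}\mathbf r=\lambda\,\mathbf f_{12}\Big\{\frac1{\|\mathbf f_{12}\|}+\sum_{j=1}^2\frac1{(\|\mathbf f_j\|^2+\|\mathbf f_{12}\|^2)^{1/2}}\Big\},$$

so $\mathbf z^T\mathbf r/(\lambda\sqrt n)\to1+20/\sqrt{101}$. The first column $\mathbf u$ of $\Theta_3$ has $\|\mathbf u\|^2=n(1-\mu^2)$ and $\Pi\mathbf u=\kappa\mathbf z$. There is no truncation error, so $\mathbf u^T\mathbf r=\kappa\mathbf z^T\mathbf r+\mathbf u^T(I-\Pi)\boldsymbol\epsilon$. The last term is $O_p(\|\mathbf u\|)$, and therefore

$$\frac{\|S_3\mathbf r\|}{\lambda}\ge\frac{\mathbf u^T\mathbf r}{\lambda\|\mathbf u\|}=\frac{\kappa}{\sqrt{1-\mu^2}}\Big(1+\frac{20}{\sqrt{101}}\Big)+o_p(1).$$

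The constant exceeds $1.19$ in the first model and $1.03$ in the second, whereas (4) requires $\|S_3\mathbf r\|\le\lambda$. With probability tending to one, no such fit exists. ∎

## D Proof of Proposition 2

We work on the event (8) and use induction along the grid. Let $\widehat{\boldsymbol\beta}$ be the converged fit at a grid level $t$, with residual $\widehat{\mathbf r}$ and active set $\mathcal A\subseteq\mathcal K$. Let $t'$ be the next level. If the one permitted change is an entry, it is triggered at an iterate $\boldsymbol\beta$ with active set $\mathcal A$. Updates never increase the criterion, so $Q_{t'}(\boldsymbol\beta)\le Q_{t'}(\widehat{\boldsymbol\beta})$.

On the space of fits supported in $\mathcal A$, each summand of $P$ is either identically zero or positive at $\widehat{\boldsymbol\beta}$. The restriction of $Q_t$ to this space is thus differentiable at $\widehat{\boldsymbol\beta}$, and its gradient vanishes because all terms are at rest. Using the convexity of $P$ for the first inequality, we obtain

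$$\tfrac12\|\mathbf r-\widehat{\mathbf r}\|^2\le Q_t(\boldsymbol\beta)-Q_t(\widehat{\boldsymbol\beta})\le(t-t')\{P(\boldsymbol\beta)-P(\widehat{\boldsymbol\beta})\}\le\eta t\sum_{a\in\mathcal K}w_a\|\mathbf f_a-\widehat{\mathbf f}_a\|.$$

By the Cauchy–Schwarz inequality, the last sum is at most $W(C_{\mathcal K}\|\Sigma_{\mathcal K}^{-1}\|)^{1/2}\|\mathbf r-\widehat{\mathbf r}\|$. Hence $\|\mathbf r-\widehat{\mathbf r}\|/t=O(\eta W)=o(\lambda_1\wedge\lambda_2)$, uniformly along the grid. Also $\eta\to0$, since $W\ge\lambda_1$. Applying (9) to $\widehat{\boldsymbol\beta}$ gives, for large $n$ and all $a\notin\mathcal K$,

$$\|S_a\mathbf r\|\le\{1-\delta/2+o(1)\}\,t\tau_a<(1-\eta)t\tau_a\le t'\tau_a.$$

The entering term is therefore true, and by heredity the active set stays in $\mathcal K$. At the last grid point, (10) shows that it equals $\mathcal K$. ∎
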